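# How many tests does robust estimation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sart's robust estimator of a parametric density uses the signs of about $\log n$ successive tests. We ask how many tests are needed when their values may be used. On every model of finite metric dimension, we obtain a risk bound of the same form in $O(\log\log n)$ rounds. When the densities of the model can be told apart by rare events, as in translation models with a jump or a pole, $O(\log\log n)$ tests suffice in total. This order is optimal for the uniform model and for Sart's model with a pole. Regular translation models need only two tests. In contrast, a density with a cusp requires of order $\log n$ tests, although $O(\log\log n)$ suffice if one only asks for the optimal risk under the model. The lower bounds hold for exact empirical averages of arbitrary functions with $O(\log n)$ digits.

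## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample with unknown density $s$ on a $\sigma$-finite measure space $(\mathbb X,\mu)$, and let $\mathscr F$ be a set of densities. The loss is the squared Hellinger distance $h^2(f,f')=\frac12\int(\sqrt f-\sqrt{f'})^2\,d\mu$. We call an estimator $\hat s$ *$\gamma$-robust* if, for every density $s$,

$$
\mathbb P\Big[\gamma h^2(s,\hat s)\ge h^2(s,\mathscr F)+\frac1n+\xi\Big]\le e^{-n\xi}\qquad\text{for all }\xi>0. \tag{1}
$$

### 1.1. About the cost of estimation via testing

Estimators of this kind can be built from tests, following Le Cam [12], Birgé [4] and Baraud [1]. The constructions of [1, 4], like the later $\rho$-estimators [2, 3], compare all pairs of elements of a countable model.

Sart [16] showed that most of these comparisons can be avoided. He considers models $\{f_\theta,\ \theta\in\Theta\}$, indexed by a compact interval, such that

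$$
\underline R\,|\theta-\theta'|^\alpha\le h^2(f_\theta,f_{\theta'})\le\overline R\,|\theta-\theta'|^\alpha, \tag{2}
$$

together with a multi-dimensional analogue. His algorithm shrinks a confidence interval and achieves (1) after $O(\log n)$ tests, each chosen from the outcomes of the earlier ones. We know of no smaller count for non-regular models. Two such models motivate his work (Examples 4 and 7 of [16]):

$$
\mathscr U=\big\{\theta^{-1}\mathbf 1_{[0,\theta]},\ \theta\in[0.01,10]\big\},\qquad
\mathscr P=\big\{f(\cdot-\theta),\ \theta\in[-1,1]\big\}\ \text{ with } f(x)=\frac{\mathbf 1_{[-1,1]}(x)}{4\sqrt{|x|}}.
$$

They satisfy (2) with $\alpha=1$ and $\alpha=1/2$ respectively.

The order $\log n$ cannot be improved if only signs are used. Indeed, $k$ signs allow at most $3^k$ outputs, whereas a polynomial number of densities must be distinguished. But a test is a number, and its sign is a small part of what has been computed.

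### 1.2. Alternative uses of a test

The test used in [16] is Baraud's functional $\overline T(f,f')$, defined for all non-negative integrable $f,f'$. Up to a known additive constant, it is the empirical mean of $(\sqrt{f'}-\sqrt f)/\sqrt{f+f'}$. Every measurable function with values in $[-1,1]$ has this form: the choice $f=w\cos^2\phi$, $f'=w\sin^2\phi$, with $w>0$ integrable and $0\le\phi\le\pi/2$, gives $\sin\phi-\cos\phi$. The value of a test is therefore an arbitrary bounded average. Its precision has to be limited, since one real number can encode the whole sample.

**Definition 1.1.** Let $q$ be a positive integer. A *test of precision $q$* is a measurable map $g:\mathbb X\to[-1,1]\cap q^{-1}\mathbb Z$. Its *value* is $P_ng=n^{-1}\sum_ig(X_i)$. A *procedure* of precision $q$ has access to the sample only through such values, and works in *rounds*. In each round it chooses finitely many tests, depending on the earlier values, and receives their exact values. It finally returns a density. It may be randomized.

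If the data are spread over many machines, for instance, a test is one global sum and a round is one exchange.

Estimation from a few random moments has been studied by Gribonval et al. [6], who allow for modelling errors, and by Shalizi [17] for smooth parametric models. These works do not address (1) in non-regular models. Doubly logarithmic counts are known for interpolation search (Yao and Yao [18]) and for adaptive sparse recovery (Indyk, Price and Woodruff [9], with a lower bound in [15]). Definition 1.1 resembles the statistical query model of Kearns [11]. However, our answers are not perturbed by an adversary, so lower bounds in that model do not carry over.

### 1.3. The purposes of this paper

We study the number of tests and of rounds that (1) requires.

Our first result is that $O(\log\log n)$ rounds, with $O(\log n)$ tests in total, suffice on every model of finite metric dimension. The total drops to $O(\log\log n)$ tests on a class that contains all the non-regular examples simulated in [16]. For $\mathscr U$ and $\mathscr P$, no procedure can do better in order.

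Our second result is that this gain is impossible in other models. The translates of a density proportional to $\exp(-|x|^{1/4})$ require of order $\log n$ tests. On this model, Sart's count is optimal among all the procedures of Definition 1.1 with polynomial precision. The translates of the Gamma density of shape $3/2$ satisfy (2) with the same exponent $\alpha=3/2$, yet they need only $O(\log\log n)$ tests. The Hellinger geometry of a model thus determines the rate of estimation, but not the number of tests.

We count tests, not arithmetic operations. Our test functions combine many elementary ones and our constants are large, so we claim no gain in running time.

### 1.4. Organization of the paper and notations

Section 2 contains the procedure and its risk bound. The lower bounds are stated in Section 3, and the proofs are gathered in Section 4.

For a density $f$, we write $P_fg=\int gf\,d\mu$ and $\|g\|_f=(P_fg^2)^{1/2}$. We set $\mathcal B(c,r)=\{f\in\mathscr F:\ h(c,f)\le r\}$, and $r_j=2^{-j}$ for $j\in\mathbb Z$. A *$\rho$-net* of a set is a maximal subset whose points are more than $\rho$ apart. To *test* a function $g$ with $|g|\le1$ means to round it to the nearest multiple of $1/n$ and to ask for the value $\hat Pg$ of the result. Thus $|\hat Pg-P_ng|\le1/(2n)$. The constants $C$ do not depend on $n$ and may vary. We assume $n\ge3$.

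## 2. Models of finite metric dimension

### 2.1. Assumptions on the model

**Assumption 2.1.** There is an integer $D\ge1$ such that, for all $c\in\mathscr F$ and $r\ge\rho>0$, a subset of $\mathcal B(c,r)$ whose points are more than $\rho$ apart has at most $(2r/\rho)^D$ elements.

By cutting a box of parameters into smaller boxes, one sees that this follows from (2), and also from the multi-dimensional Assumption 4.1 of [16].

**Assumption 2.2.** There is $K\ge2$ such that, for all $f,f'\in\mathscr F$, some measurable set $S$ satisfies
$$
P_f(S)\le K^2h^2(f,f')\qquad\text{and}\qquad|P_{f'}(S)-P_f(S)|\ge K^{-1}h^2(f,f').
$$

In words, two close densities are separated by an event that is as rare as their distance allows.

**Proposition 2.1.** *Assumption 2.2 holds in each of the following cases.*

*(i) $\mathscr F$ is any family of uniform densities.*

*(ii) $\mathscr F=\{f(\cdot-\theta),\ \theta\in\Theta\}$ satisfies (2) and, for some $x_0$, $y^{1-\alpha}f(x_0\pm y)\to c_\pm\in[0,\infty)$ as $y\downarrow0$. Here we require $c_+\neq c_-$ if $\alpha=1$, and $c_++c_->0$ otherwise.*

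This covers Examples 4 to 7 of [16]. It also covers the translates of the Gamma density of any shape $\alpha<2$, for which (2) is classical [8, Chapters V and VI].

### 2.2. Basic ideas

Suppose that the best approximation of $s$ is known to lie in a ball of radius $r_\ell$. Suppose also that misspecification and sampling error are together of size $r_t$, with $t$ much larger than $\ell$. The value of a test then has a number of reliable digits proportional to $t-\ell$. A bounded number of tests can reduce $t-\ell$ by a constant factor, and $O(\log\log n)$ such steps reach the noise level. This acceleration is the idea of [9].

The difficulty is that (1) concerns all values of $t$ at once, and $t$ is unknown. A step that is too long may land far from the target. We therefore check each step. A rejection gives an upper bound on $t$, and the algorithm becomes a bisection on the *logarithm* of the radius.

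A check must rule out an error at each of the scales that were skipped. In general, we spend a bounded number of tests per scale. Adding these tests together seems useless, because the contributions of different scales may cancel. Under Assumption 2.2, however, the tests count the observations in rare sets, and a count cannot be negative. The fine scales can then contribute substantially in one direction only. They may cancel a discrepancy in one weighted sum, but not in two sums whose weights decay at different speeds. This is why a bounded number of tests can check all the scales.

### 2.3. Definition of the tests

The steps rely on the following lemma. Its proof adapts the random projection argument of Hunt and Kaloshin [7].

**Lemma 2.1.** *Under Assumption 2.1, let $B_0=36D+10$, $c\in\mathscr F$, $r>0$ and $\Lambda\ge2$. There are functions $g_1,\dots,g_{8D}$ with values in $[-1,1]$ such that, for all $f,f'\in\mathcal B(c,r)$, we have $\|g_l\|_f\le6r$ and*
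$$
h(f,f')>r/\Lambda\quad\Longrightarrow\quad\max_l|P_fg_l-P_{f'}g_l|>r^2\Lambda^{-B_0}.
$$

For the checks, we attach to each ordered pair $(f,f')$ of $\mathscr F$ a *witness* $w$ such that

$$
|w|\le1,\qquad\|w\|_f\le Kh(f,f'),\qquad|P_{f'}w-P_fw|\ge K^{-1}h^2(f,f'). \tag{3}
$$

The procedure has two versions. In the *rare-event version*, Assumption 2.2 holds and $w=\mathbf 1_S$. In the *general version*, $K=2$ and $w$ is the function used in [2]. With the convention $0/0=0$, it is defined by and satisfies

$$
w=\frac{\sqrt{f'}-\sqrt f}{\sqrt{f'}+\sqrt f},\qquad\|w\|_f\vee\|w\|_{f'}\le\sqrt2\,h(f,f'),\qquad P_{f'}w-P_fw=2h^2(f,f'). \tag{4}
$$

Set
$$
\kappa=\frac1{8K},\qquad\eta=\frac1{200K^2},\qquad M=\lfloor(2/\eta)^D\rfloor,\qquad H=18K\sum_{i\ge0}2^{-i/3}\sqrt{1+i}.
$$
Choose integers $L\ge3$ and $a\ge1$ such that

$$
(18K+K^2)\sum_{i\ge L}2^{-i/3}\sqrt{1+i}\le\frac\kappa8,\qquad2^{-a/3}(H+2)\le\frac\kappa8,\qquad2^{-a}\le\eta. \tag{5}
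$$

Finally, let $A=2^a$, $B=(a+1)B_0+7$ and $N=\lfloor\log_4n\rfloor$, and let $\mathscr F_n$ be an $r_N$-net of $\mathscr F$. Note that $1/n\le r_N^2<4/n$.

**The step $\mathrm{Propose}(c,\ell,m)$.** Test the functions of Lemma 2.1 for $r=Ar_\ell$ and $\Lambda=A2^{m-\ell}$. Return a minimizer $c'$ of $\max_l|\hat Pg_l-P_{c'}g_l|$ over $\mathscr F_n\cap\mathcal B(c,Ar_\ell)$.

**The step $\mathrm{Check}(c,\ell,m)$.** For each $j$, take an $\eta r_j$-net of the shell $\{f\in\mathscr F:\ r_j/2<h(c,f)\le r_j\}$. Let $w_{j,1},\dots,w_{j,M}$ be the witnesses of the pairs $(c,e)$ with $e$ in this net, completed by zero functions. They depend only on $c$ and $j$. Put
$$
z_{j,v}=r_j^{-2}\,(P_nw_{j,v}-P_cw_{j,v}).
$$
Partition $\{\ell-a-1,\dots,m\}$ into classes. These are the singletons in the general version, and the residue classes modulo $L$ in the rare-event version. For each class $\mathcal C$, each $v\le M$ and each $\beta\in\{1/3,2/3\}$, consider

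$$
Z_{\mathcal C,v,\beta}=\sum_{j\in\mathcal C}\Big(\frac{r_j}{r_m}\Big)^\beta z_{j,v}=\frac2{r_m^2}(P_ng-P_cg),\qquad g=\frac12\sum_{j\in\mathcal C}\Big(\frac{r_m}{r_j}\Big)^{2-\beta}w_{j,v}. \tag{6}
$$

Since $|g|\le1$, one test gives $Z_{\mathcal C,v,\beta}$ up to a rounding error of at most $1$, provided $m\le N$. The check *accepts* if all the numbers so obtained lie in $[-H-1,H+1]$.

### 2.4. Estimation procedure

**Algorithm 1.**

1. Take any $c\in\mathscr F_n$, and set $\ell\leftarrow0$, $U\leftarrow N$.
2. While $U-\ell\ge2B$:
   - set $\Delta\leftarrow\lfloor(U-\ell)/(2B)\rfloor$ and $m\leftarrow\ell+\Delta$;
   - compute $c'\leftarrow\mathrm{Propose}(c,\ell,m)$;
   - if $\mathrm{Check}(c',\ell,m)$ accepts, set $c\leftarrow c'$ and $\ell\leftarrow m$;
   - otherwise, set $U\leftarrow\ell+B\Delta$.
3. Return $\hat s=c$.

### 2.5. Risk bound and number of tests

**Theorem 2.1.** *Suppose that Assumption 2.1 holds.*

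*(i) The general version of Algorithm 1 is $\gamma$-robust. It uses at most $C\log n$ tests of precision $n$, in at most $C\log\log n$ rounds. The positive constants $\gamma$ and $C$ depend only on $D$.*

*(ii) If Assumption 2.2 also holds, the rare-event version is $\gamma$-robust and uses at most $C\log\log n$ tests of precision $n$. The constants then depend only on $D$ and $K$.*

The checks may be omitted if one only wants the optimal risk at, or very near, the model.

**Proposition 2.2.** *Under Assumption 2.1, run Algorithm 1 without the checks, accepting every proposal. It uses $O(\log\log n)$ tests, and $\mathbb E[h^2(s,\hat s)]\le C/n$ whenever $h^2(s,\mathscr F)\le1/n$.*

For comparison, the classical method of moments settles regular translation models.

**Proposition 2.3.** *If a translation model on $\mathbb R$ satisfies (2) with $\alpha=2$, two tests in one round give a $\gamma$-robust estimator, with $\gamma$ independent of $n$.*

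## 3. Lower bounds

### 3.1. The number of rounds

The first bound does not involve robustness. It holds even when many tests are allowed in each round.

**Theorem 3.1.** *Let $\mathscr F$ be $\mathscr U$ or $\mathscr P$, and let $\varepsilon\in(0,1)$ and $b\ge1$. For $n$ large enough, every procedure of precision at most $n^b$, with at most $(\log n)^b$ tests and at most $(1-\varepsilon)\log_2\log n$ rounds, satisfies*
$$
\sup_{s\in\mathscr F}\ \mathbb P\Big[h^2(s,\hat s)\ge\frac{\log n}n\Big]\ge\frac12.
$$

### 3.2. The number of tests

**Theorem 3.2.** *Let $f$ be a positive density on $\mathbb R$ such that, for some $\zeta\in(0,1]$,*
$$
|\log f(x)-\log f(y)|\le C|x-y|^\zeta\qquad\text{whenever }|x-y|\le1.
$$
*Suppose that $\mathscr F=\{f(\cdot-\theta),\ \theta\in\Theta\}$, with $\Theta$ of positive length, satisfies (2) with $\alpha<2$. For each $b\ge1$ there is $c_0>0$ with the following property. For all $\gamma\in(0,1]$ and all $n$ large enough, every $\gamma$-robust procedure of precision at most $n^b$ uses at least $c_0\gamma\log n$ tests in the worst case.*

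The theorem applies to the cusp $f(x)\propto\exp(-|x|^\zeta)$ with $0<\zeta<1/2$, studied by Prakasa Rao [14]. Indeed, the substitution $x=\theta y$ and dominated convergence show that $\theta^{-1-2\zeta}h^2(f,f(\cdot-\theta))$ has a finite positive limit as $\theta\downarrow0$. Hence (2) holds with $\alpha=1+2\zeta$. In view of Proposition 2.2, the bound (1) costs exponentially more tests on this model than the optimal risk does.

### 3.3. Summary

The table gives the least number of tests of precision $n$ needed for (1), when $\gamma$ is a small enough constant depending on the model.

| Model | $\alpha$ | Number of tests |
|---|---|---|
| Gaussian or Cauchy translations | $2$ | at most $2$ |
| Translations of the cusp | in $(1,2)$ | $\asymp\log n$ |
| Gamma translations | in $(0,2)$ | $O(\log\log n)$ |
| $\mathscr U$ | $1$ | $\asymp\log\log n$ |
| $\mathscr P$ | $1/2$ | $\asymp\log\log n$ |

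We do not know whether the order $\log\log n$ is necessary for every model that satisfies (2) and Assumption 2.2.

## 4. Proofs

### 4.1. Preliminary results

For $|g|\le1$ and densities $f,f'$, the triangle and Cauchy–Schwarz inequalities give

$$
\|g\|_{f'}\le\|g\|_f+\sqrt2\,h(f,f'),\qquad|P_fg-P_{f'}g|\le\sqrt2\,h(f,f')\big(\|g\|_f+\|g\|_{f'}\big). \tag{7}
$$

Let $f_*$ be a point of $\mathscr F_n$ closest to $s$, so that $h(s,f_*)\le h(s,\mathscr F)+r_N$. We say that $g$ is *$y$-accurate* if
$$
|P_ng-P_{f_*}g|\le5y\,(\|g\|_{f_*}+y).
$$
By Bernstein's inequality, $|P_ng-P_sg|\le\sqrt2\,y\|g\|_s+\frac23y^2$ with probability at least $1-2e^{-ny^2}$. Combining this with (7), we get

$$
\mathbb P[g\text{ is not $y$-accurate}]\le2e^{-ny^2}\qquad\text{for all }y\ge h(s,f_*). \tag{8}
$$

**Proof of Lemma 2.1.** Put $\rho=r/\Lambda$ and $\tau=r^2\Lambda^{-B_0}$. A $(\rho/100)$-net of $\mathcal B(c,r)$ has at most $(200\Lambda)^D\le\Lambda^{9D}$ points. Let $w_1,\dots,w_T$, with $T\le\Lambda^{18D}$, be the functions (4) attached to its ordered pairs. By (4) and (7), $\|w_i\|_f\le4\sqrt2\,r\le6r$ for all $f\in\mathcal B(c,r)$.

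Let $f,f'\in\mathcal B(c,r)$ be at distance $h\ge\rho/2$. Choose net points $e,e'$ within $h/50$ of them, and let $w_i$ be attached to $(e,e')$. Then $P_{e'}w_i-P_ew_i\ge2(0.96h)^2$. By (7), replacing $e$ by $f$, or $e'$ by $f'$, costs at most $h^2/10$. Therefore
$$
|P_fw_i-P_{f'}w_i|\ge h^2\ge\rho^2/4.
$$

Let $g=T^{-1}\sum_j\upsilon_jw_j$, where the $\upsilon_j$ are independent and uniform on $[-1,1]$. Then $|g|\le1$, and $\|g\|_f\le6r$ on the ball. Conditioning on all the coefficients except $\upsilon_i$ gives
$$
\mathbb P\big[|P_fg-P_{f'}g|\le2\tau\big]\le8\tau T/\rho^2\le\Lambda^{5+18D-B_0}=\Lambda^{-B_0/2}.
$$

Take a second net of the ball, with mesh $\tau/(34r)\le\rho/4$. It has at most $(68\Lambda^{B_0})^D<\Lambda^{2B_0D}$ points. Draw $8D$ independent copies $g_l$ of $g$. By a union bound, there is an outcome for which every pair of this net at distance at least $\rho/2$ satisfies $\max_l|P_fg_l-P_{f'}g_l|>2\tau$.

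By (7), the map $f\mapsto P_fg_l$ is $17r$-Lipschitz on the ball. Any pair at distance more than $\rho$ can thus be replaced by such a pair of net points at a cost of at most $\tau$. $\square$

**Lemma 4.1.** *Let $\Delta\ge1$ and $u=\ell+B\Delta\le N$, and suppose that $h(c,f_*)\le Ar_\ell$. If the functions tested by $\mathrm{Propose}(c,\ell,\ell+\Delta)$ are $r_u$-accurate, its output $c'$ satisfies $h(c',f_*)\le r_{\ell+\Delta}$.*

*Proof.* With $r=Ar_\ell$, we have
$$
|\hat Pg_l-P_{f_*}g_l|\le5r_u(6r+r_u)+1/(2n)\le36r_ur.
$$
Since $f_*$ is one of the candidates, $\max_l|P_{c'}g_l-P_{f_*}g_l|\le72r_ur$. By the choice of $B$, this is at most $r^2(A2^\Delta)^{-B_0}$. Lemma 2.1 concludes. $\square$

Let $\Omega(c,j,y)$ be the event on which each witness $w_{i,v}$ attached to $c$, with $i\le j$, is $y\sqrt{1+j-i}$-accurate. By (8),

$$
\mathbb P[\Omega(c,j,y)\text{ fails}]\le4Me^{-ny^2}\qquad\text{if }y\ge h(s,f_*)\vee n^{-1/2}. \tag{9}
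$$

**Lemma 4.2.** *The following holds in both versions, for $\ell<m\le N$.*

*(i) If $h(c,f_*)\le r_m$, then $\mathrm{Check}(c,\ell,m)$ accepts on $\Omega(c,m,r_m)$.*

*(ii) If $r_j/2<h(c,f_*)\le r_j$ with $\ell-a-1\le j\le m-a$, then it rejects on $\Omega(c,j,r_{j+a})$.*

*Proof.* Suppose that $h(c,f_*)\le r_j$ and that $\Omega(c,j,y)$ holds for some $y\le r_j$. For $i\le j$, (3) and (7) give
$$
\|w_{i,v}\|_{f_*}\le2Kr_i,\qquad|P_{f_*}w_{i,v}-P_cw_{i,v}|\le5Kr_jr_i.
$$
Since $y\sqrt{1+j-i}\le r_i$, accuracy gives

$$
|P_nw_{i,v}-P_{f_*}w_{i,v}|\le13Kr_i\,y\sqrt{1+j-i}. \tag{10}
$$

Consequently,

$$
|z_{i,v}|\le18K\,2^{-(j-i)}\sqrt{1+j-i}\qquad\text{for all }i\le j. \tag{11}
$$

For $j=m$, this shows that all the sums (6) are at most $H$ in absolute value, which proves (i).

We turn to (ii), where $y=r_{j+a}\le\eta r_j$. Choose $e$ in the net of the $j$th shell with $h(e,f_*)\le\eta r_j$, and let $w_{j,v}$ be its witness. From now on we drop the index $v$. By (3) and (7),
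$$
|P_ew_j-P_cw_j|\ge r_j^2/(4K),\qquad|P_ew_j-P_{f_*}w_j|\le6K\eta r_j^2.
$$
Together with (10), this yields

$$
|z_j|\ge1/(4K)-19K\eta\ge\kappa. \tag{12}
$$

Suppose that the check accepts, and let $\mathcal C$ be the class of $j$. Multiplying (6) by $(r_m/r_j)^\beta$ and using (5), we get

$$
\Big|\sum_{i\in\mathcal C}2^{-\beta(i-j)}z_i\Big|\le2^{-a/3}(H+2)\le\frac\kappa8\qquad\text{for }\beta\in\{1/3,2/3\}. \tag{13}
$$

In the general version $\mathcal C=\{j\}$, and this contradicts (12).

In the rare-event version, the witnesses are indicators. Hence $z_i\ge-r_i^{-2}P_cw_i\ge-K^2$ for every $i$. Set
$$
R_\beta=\sum_{i\in\mathcal C,\ i>j}2^{-\beta(i-j)}\max(z_i,0).
$$
Every $i\in\mathcal C\setminus\{j\}$ satisfies $|i-j|\ge L$. By (11) and (5), the terms of (13) with $i<j$ and the negative terms with $i>j$ contribute at most $\kappa/8$ in total. Therefore $|z_j+R_\beta|\le\kappa/4$ for both values of $\beta$.

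Since $L\ge3$, we also have $R_{1/3}\ge2R_{2/3}\ge0$. It follows that $z_j\le\kappa/4$ and that
$$
z_j=2(z_j+R_{2/3})-(z_j+R_{1/3})+(R_{1/3}-2R_{2/3})\ge-3\kappa/4.
$$
This again contradicts (12). $\square$

### 4.2. Proof of Theorem 2.1

*Number of tests.* Since $\Delta\ge(U-\ell)/(4B)$, each iteration multiplies $U-\ell$ by at most $1-1/(4B)$. There are thus $O(\log\log n)$ iterations, and the successive values of $\Delta$ add up to at most $2N$. An iteration takes two rounds. It uses $8D+2M(\Delta+a+2)$ tests in the general version, and at most $8D+2ML$ in the rare-event version. This gives the stated counts.

*A favourable event.* Fix an integer $t\in[0,N]$ with $h(s,f_*)\le r_t$. Let $\Omega_t$ be the event on which the following holds for all integers $u\le t$ and all $c\in\mathscr F_n$.

- (a) If $h(c,f_*)\le r_u$, then $\Omega(c,u,r_u)$ occurs.
- (b) If $h(c,f_*)\le r_{u-a}$, then $\Omega(c,u-a,r_u)$ occurs.
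- (c) If $u=\ell+B\Delta$ with $\Delta\ge1$, $N-\ell\le2(N-u)$ and $h(c,f_*)\le Ar_\ell$, then the functions tested by $\mathrm{Propose}(c,\ell,\ell+\Delta)$ are $r_u$-accurate.

Fix $u$. By Assumption 2.1, these conditions involve at most $(2A4^{N-u})^D$ points $c$. In (c) there are at most $N-u$ choices of $\ell$, and each determines $\Delta$. Since $4^{N-u}\le nr_u^2$, (8) and (9) yield

$$
\mathbb P[\Omega_t\text{ fails}]\le C\sum_{u\le t}(nr_u^2)^{2D}e^{-nr_u^2}\le C_1e^{-nr_t^2/2}. \tag{14}
$$

*The algorithm on $\Omega_t$.* We claim that, as long as $\ell\le t$,

$$
h(c,f_*)\le Ar_\ell\qquad\text{and}\qquad U\ge t. \tag{15}
$$

This is true at the start. Consider an iteration that begins with $\ell\le t$ and (15), and put $u=\ell+B\Delta$. We have $u\le(\ell+N)/2$, that is, $N-\ell\le2(N-u)$.

If $u\le t$, then (c) and Lemma 4.1 give $h(c',f_*)\le r_m$. The check then accepts, by (a) and Lemma 4.2(i). A rejection therefore implies $u>t$, and it preserves (15).

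Suppose now that the check accepts. We show that

$$
h(c',f_*)\le Ar_{m\wedge t}. \tag{16}
$$

If not, define $j$ by $r_j/2<h(c',f_*)\le r_j$. Then $j<(m\wedge t)-a$. Moreover $h(c',f_*)\le2Ar_\ell$, so $j\ge\ell-a-1$. By (b) and Lemma 4.2(ii), the check rejects, which is a contradiction. This proves (16), and hence (15).

If the algorithm stops with $\ell\le t$, then $\ell>U-2B\ge t-2B$, and (15) gives $h(\hat s,f_*)\le4^BAr_t$. Otherwise, (16) gives $h(c,f_*)\le Ar_t$ when $\ell$ first exceeds $t$, and the later moves of $c$ have total length at most $\sum_{\ell>t}Ar_\ell=Ar_t$. In both cases,

$$
h(\hat s,f_*)\le4^BAr_t\qquad\text{on }\Omega_t. \tag{17}
$$

*Conclusion.* Given $\xi>0$, set
$$
y^2=\max\Big\{h^2(s,f_*),\ 2\xi+\frac{1\vee2\log C_1}n\Big\},
$$
and let $t$ be the largest integer with $r_t\ge y$. Then $t\le N$ and $r_t<2y$. By (14) and (17), we have $h(\hat s,f_*)\le4^BAr_t$ with probability at least $1-e^{-n\xi}$. If $t<0$, this bound holds trivially. On this event,
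$$
h^2(s,\hat s)\le Cy^2\le C'\big(h^2(s,\mathscr F)+1/n+\xi\big),
$$
and (1) follows with $\gamma=1/(2C')$. $\square$

### 4.3. Proofs of Propositions 2.1, 2.2 and 2.3

*Proposition 2.1.* (i) Let $f,f'$ be uniform on $E,E'$ with $\mu(E)\le\mu(E')$, and take $S=E'\setminus E$. Then $P_f(S)=0$ and $P_{f'}(S)=1-\mu(E\cap E')/\mu(E')$. Since $1-h^2=\mu(E\cap E')/\sqrt{\mu(E)\mu(E')}$, we get
$$
h^2\le P_{f'}(S)\le1-(1-h^2)^2\le2h^2.
$$
The set $S$ thus suits both orderings of the pair.

(ii) Let $\varphi(\pm y)=c_\pm y^{\alpha-1}$ for $y>0$. The functions $\varphi$ and $\varphi(\cdot-1)$ are not equal almost everywhere, so their integrals differ on some bounded interval $I$. For $\theta'=\theta+\delta$, take $S=x_0+\theta+\delta I$. As $\delta\downarrow0$, the quantities $\delta^{-\alpha}P_{f_\theta}(S)$ and $\delta^{-\alpha}P_{f_{\theta'}}(S)$ tend to these two integrals. In view of (2), this settles small values of $\delta$. When $\delta$ is bounded away from $0$, take $S=\{f_{\theta'}>f_\theta\}$ and recall that the total variation distance is at least $h^2$. $\square$

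*Proposition 2.2.* Here $h(s,f_*)\le r_{N-1}$, and every iteration has $u=\ell+B\Delta\le N-1$. If each proposal lies within $r_m$ of $f_*$, then $h(\hat s,f_*)\le4^BAr_N$.

Otherwise, consider the first iteration at which this fails. The final error $h(\hat s,f_*)$ is at most $3Ar_\ell$, and $nr_\ell^2\le4(nr_u^2)^2$. By Lemma 4.1, condition (c) is violated for this $u$. The count that led to (14) therefore gives
$$
n\,\mathbb E[h^2(\hat s,f_*)]\le C+C\sum_{u<N}(nr_u^2)^{2D+2}e^{-nr_u^2}\le C'.\qquad\square
$$

*Proposition 2.3.* Choose $\omega>0$ such that $\omega|\Theta|\le\pi$ and $\int e^{\mathrm i\omega x}f(x)\,dx\neq0$. Test the real and imaginary parts of $g(x)=e^{\mathrm i\omega x}$. For some $c>0$,
$$
|P_{f_\theta}g-P_{f_{\theta'}}g|\ge c|\theta-\theta'|\ge c\,\overline R^{-1/2}h(f_\theta,f_{\theta'}).
$$
Let $\hat s$ minimize $|\hat Pg-P_{\hat s}g|$ over $\mathscr F_n$. By (8), for all $y\ge h(s,f_*)\vee n^{-1/2}$, we have $h(\hat s,f_*)\le Cy$ with probability at least $1-4e^{-ny^2}$. This implies (1). $\square$

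### 4.4. Proof of Theorem 3.1

We remove the rounds one at a time, in the manner of Miltersen et al. [13]. The use of entropy increments to show that a random sum is almost invariant under translations goes back to Kaimanovich and Vershik [10].

We may assume that the procedure has $p=\lfloor(1-\varepsilon)\log_2\log n\rfloor$ rounds of $k=\lfloor(\log n)^b\rfloor$ tests each. Let $q\le n^b$ be its precision, and set $Q=2qn+1$ and $\mathcal H=(pk+1)\log Q$. The value of a test $g$ is determined by $\sum_iqg(X_i)$ modulo $Q$. Let $f_{\hat\theta}$ be a point of $\mathscr F$ closest to $\hat s$, so that $h(f_\theta,f_{\hat\theta})\le2h(f_\theta,\hat s)$.

*Step 1: a family of Poisson problems.* Let $I_0=[1,1+n^{-2/3}]$ for $\mathscr U$, and $I_0=[0,n^{-4/3}]$ for $\mathscr P$. The *size* of an interval $I\subset I_0$ is $n|I|^\alpha$, so $I_0$ has size $n^{1/3}$. Writing $m_I$ for the midpoint of $I$, we define an intensity $\lambda_I$ as follows.

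- For $\mathscr U$, let $\lambda_I=n\mathbf 1_{[0,\min I]}$.
- For $\mathscr P$, let $\lambda_I(x)=\frac n4(|x-m_I|+2|I|)^{-1/2}$ if $|x|\le\frac12$, and $\lambda_I(x)=nf(x)$ otherwise.

In both cases $\lambda_I\le\lambda_{I'}$ when $I'\subset I$. We write $\lambda_\theta$ for $\lambda_{\{\theta\}}$.

In problem $\mathcal Q(I)$, the parameter $\theta$ is uniform on $I$, and $\Pi$ is a Poisson process of intensity $\lambda_\theta-\lambda_I$. In each round, one chooses a map $g$ with values in a group $G=(\mathbb Z/Q\mathbb Z)^{k'}$ and receives $\Pi(g)=\sum_{x\in\Pi}g(x)$.

For $\theta\in I_0$, the density $f_\theta$ is within $o(1/n)$ of $\lambda_\theta/\int\lambda_\theta$ in total variation. Moreover,
$$
\textstyle\int\lambda_\theta=n+O(n^{1/3})\qquad\text{and}\qquad\int(\lambda_\theta-\lambda_{I_0})=O(n^{1/3}).
$$
In an $n$-sample from $\lambda_\theta/\int\lambda_\theta$, the number of points that come from the component $\lambda_\theta-\lambda_{I_0}$ is binomial. Its law is within $O(n^{-1/3})$ of the Poisson law of mean $\int(\lambda_\theta-\lambda_{I_0})$.

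Up to $o(1)$ in total variation, the unordered sample is therefore the process $\Pi$ of $\mathcal Q(I_0)$, completed to $n$ points by independent draws from $\lambda_{I_0}/\int\lambda_{I_0}$. If we also ask for the number of points of $\Pi$ in the first round, we can simulate the procedure in $\mathcal Q(I_0)$ with $p$ rounds.

*Step 2: one round says little about a short interval.* Cut $I$, of size $\sigma$, into at least two equal intervals of size $\sigma'\ge1$. Let $I'$ be the one that contains $\theta$. Write $\Pi=\Pi^\circ+\Pi'$, where, given $\theta$, the two processes are independent with intensities $\lambda_{I'}-\lambda_I$ and $\lambda_\theta-\lambda_{I'}$.

Fix $g$ with $\log|G|\le\mathcal H$. For $y\in G$, let $d_{I'}(y)$ be the total variation distance between the laws of $\Pi^\circ(g)+y$ and $\Pi^\circ(g)$ given $I'$. We claim that, for a numerical constant $C_2\ge1$,

$$
\mathbb E\big[d_{I'}(\Pi'(g))\big]\le C_2\,\sigma'\sqrt{\mathcal H/\sigma}. \tag{18}
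$$

Below, $\mathrm{TV}$ and $\mathrm{KL}$ between random variables refer to their laws.

*The model $\mathscr U$.* Rescale so that $I=[0,\sigma]$, $I'=[t_0,t_0+\sigma']$ and the intensity is one. Let $S_t$ be the sum of $g$ over a unit Poisson process on $[0,t]$, and let $E(t)\le\mathcal H$ be its entropy. For $t<t'$,

$$
E(t')-E(t)=\sum_{y\in G}\mathbb P[S_{t'}-S_t=y]\ \mathrm{KL}(S_t+y\,\|\,S_{t'}). \tag{19}
$$

In particular $E$ is non-decreasing, and $\epsilon=E(t_0+\sigma')-E(t_0)$ has mean at most $\mathcal H\sigma'/\sigma$ over the choice of $I'$.

By (19) and Pinsker's inequality, the mean of $\mathrm{TV}(S_{t_0}+y,S_\theta)$ at $y=\Pi'(g)$, given $\theta$, is at most $\sqrt{\epsilon/2}$. If $t'-t\le1$, the term $y=0$ in (19) has weight at least $1/e$, so that
$$
\mathrm{TV}(S_t,S_{t'})^2\le\tfrac e2\,\big(E(t')-E(t)\big).
$$
Cutting $[t_0,\theta]$ into at most $2\sigma'$ such pieces and using the Cauchy–Schwarz inequality, we get $\mathrm{TV}(S_{t_0},S_\theta)\le\sqrt{e\sigma'\epsilon}$. Adding the two bounds and averaging proves (18).

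*The model $\mathscr P$.* Let $\delta=|I|$ and $\delta'=|I'|\le\delta/2$. Since $|x-m_{I'}|+2\delta'\le|x-m_I|+5\delta/4$, we have, whatever $I'$,
$$
\lambda_{I'}-\lambda_I\ge\nu,\qquad\text{where }\nu(x)=\tfrac3{32}\,n\delta\,(|x-m_I|+2\delta)^{-3/2}\,\mathbf 1_{|x|\le1/2}.
$$
Note that $\int\nu\le\sigma$. Let $S$ be the sum of $g$ over a Poisson process of intensity $\nu$, and put $\iota(x)=\mathrm{TV}(S+g(x),S)$. Adding an independent variable does not increase total variation, so $d_{I'}(\Pi'(g))\le\sum_{x\in\Pi'}\iota(x)$.

Split the process of intensity $\nu$ into $T$ independent processes of intensity $\nu/T$. Their mutual informations with $S$ add up to at most $\mathcal H$. Keeping only the one-point configurations, we obtain
$$
e^{-\int\nu/T}\int\mathrm{KL}(S'+g(x)\,\|\,S)\,\nu(x)\,dx\le\mathcal H,
$$
where $S'$ is the sum over $T-1$ of these processes. We apply Pinsker's inequality and let $T\to\infty$, which gives $\int\iota^2\nu\le\mathcal H/2$.

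Finally, the intensity of $\Pi'$ vanishes for $|x|>1/2$ and is at most $n\varphi(x-\theta)$, where
$$
\varphi(y)=\tfrac14\big(|y|^{-1/2}-(|y|+3\delta')^{-1/2}\big),\qquad\int\varphi=\sqrt{3\delta'},\qquad\varphi(y)\le\delta'|y|^{-3/2}.
$$
Its average over $\theta\in I$ is at most $C\sqrt{\delta'/\delta}\,\nu=C(\sigma'/\sigma)\nu$. This follows from the value of $\int\varphi$ when $|x-m_I|\le\delta$, and from the pointwise bound otherwise. The left-hand side of (18) is thus at most
$$
C(\sigma'/\sigma)\textstyle\int\iota\nu\le C(\sigma'/\sigma)\sqrt{\sigma\mathcal H},
$$
as claimed.

*Step 3: removing a round.* Consider a strategy for $\mathcal Q(I)$ and a criterion of success depending on $(\hat\theta,\theta)$. By fixing its random seed, we may assume that the strategy is deterministic. Let $g$ be its first map and $Y=\Pi(g)$ the first answer. Given $(\theta,\Pi',Y)$, the process $\Pi^\circ$ has its Poisson law conditioned on $\Pi^\circ(g)=Y-\Pi'(g)$.

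We modify the experiment as follows. Given $I'$, draw $Y$ from the law of $\Pi^\circ(g)$, independently of $(\theta,\Pi')$. Then draw $\Pi^\circ$ from the conditional law above, or arbitrarily if the condition has probability zero. The total variation distance between the two experiments is the left-hand side of (18).

For each fixed $I'$, the modified experiment is a strategy for $\mathcal Q(I')$ with one round fewer. Indeed, $Y$ is drawn without looking at the data. If there was only one round, the output is already known. Otherwise the second map is known, and we ask for its sum over $\Pi'$ together with $\Pi'(g)$. We can then draw $\Pi^\circ$ and add its contribution to this answer and to all later ones.

For the best choice of $I'$, the probability of success drops by at most the right-hand side of (18). Repeating the operation never creates a round with more than $pk+1$ coordinates, so the condition $\log|G|\le\mathcal H$ is preserved.

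*Step 4: conclusion.* Let $W=100C_2^2p^2\mathcal H$, which is at most a power of $\log n$. Start from $\sigma_0=n^{1/3}$. Define $\sigma_{i+1}$ by halving an interval of size $\sigma_i$ until its size is at most $\sqrt{\sigma_i/W}$. Then $4W\sigma_{i+1}\ge\sqrt{4W\sigma_i}$. By induction, for $i\le p$ and $n$ large,
$$
\sigma_i\ge\frac{n^{2^{-i}/3}}{4W}\ge\frac{\exp((\log n)^\varepsilon/3)}{4W}\ge\log^2n.
$$

We define success by $n|\hat\theta-\theta|^\alpha\le\sigma_p/100$. Each of the $p$ removals costs at most $1/(10p)$. With no round left, on an interval of size $\sigma_p$, the probability of success is at most $1/50$. The original procedure therefore succeeds with probability at most $1/50+1/10+o(1)$. When it fails,
$$
n\,h^2(f_\theta,\hat s)\ge\underline R\,\sigma_p/400\ge\log n.\qquad\square
$$

### 4.5. Proof of Theorem 3.2

We first show that the different scales give almost orthogonal directions, along which the density can be moved both ways. Here $|\cdot|$ denotes the Euclidean norm on $\mathbb R^J$.

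**Lemma 4.3.** *There is $\Gamma\ge1$ such that, for $n$ large, one can find $J\asymp\log n$, $V\ge1$ and densities $f_0$ and $f_j=f_0(1+\varrho_ju_j)$, $1\le j\le J$, in $\mathscr F$, with*
$$
\|u_j\|_{f_0}=1,\qquad|u_j|\le V,\qquad n^{-1/8}\le\varrho_j\le\frac1{4JV},
$$
*and $\|\sum_jt_ju_j\|_{f_0}\le\Gamma|t|$ for all $t\in\mathbb R^J$.*

*Proof.* We may assume that $\min\Theta=0$. Let $j_0=\lfloor(\log_2n)/16\rfloor$, $J=\lfloor\zeta j_0/2\rfloor$ and $\delta_j=2^{-j_0-j}$. Take $f_0=f$ and $f_j=f(\cdot-\delta_j)$. Then $|f_j/f_0-1|\le C2^{-\zeta j_0}$, and hence
$$
\varrho_j:=\|f_j/f_0-1\|_{f_0}\asymp h(f_0,f_j)\asymp\delta_j^{\alpha/2}.
$$
As $\delta_j\ge n^{-3/32}$, we get $\varrho_j\ge n^{-1/8}$ for $n$ large. With $V=\max_j\sup|u_j|$, we also have $V\max_j\varrho_j\le C2^{J-\zeta j_0}\le1/(4J)$.

Put $\chi_j=\sqrt{f_j}-\sqrt{f_0}$, so that $\varrho_ju_j\sqrt{f_0}=2\chi_j+\chi_j^2/\sqrt{f_0}$. The last term has $\mathbb L^2$ norm at most $C2^{-\zeta j_0}\varrho_j$. Its contribution to $\|\sum_jt_ju_j\|_{f_0}$ is at most $C2^{-\zeta j_0}\sqrt J\,|t|\le C|t|$.

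For the main term, let $\nu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. Then
$$
2h^2(f,f(\cdot-\delta))=\int|e^{\mathrm i\delta\omega}-1|^2\,d\nu(\omega).
$$
Let $O_0=\{|\omega|<2\}$ and $O_l=\{2^l\le|\omega|<2^{l+1}\}$ for $l\ge1$. Taking $\delta=2^{-l}$ in (2) gives $\nu(O_l)\le C2^{-\alpha l}$ for large $l$, and hence for all $l\ge0$. On $O_l$ we have $|e^{\mathrm i\delta_j\omega}-1|\le2\min(1,2^{l-j_0-j})$. By Plancherel's identity,
$$
\Big\|\sum_j\frac{t_j}{\varrho_j}\chi_j\Big\|_2^2\le C\sum_l\Big(\sum_j|t_j|\,\psi(j_0+j-l)\Big)^2,\qquad\text{where }\psi(i)=2^{\alpha i/2}\min(1,2^{-i}).
$$
Since $0<\alpha<2$, the function $\psi$ is summable over $\mathbb Z$. By Young's inequality, the right-hand side is at most $C|t|^2$. $\square$

We now return to the theorem. Set $\epsilon=\sqrt\gamma/(40\Gamma)$. Consider a procedure of precision $q\le n^b$ with $k\le\epsilon^2J/(4(b+2))$ tests. It suffices to show that it is not $\gamma$-robust when $n$ is large. We first assume that it is deterministic, and we present its tests one at a time.

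*Step 1: blocks of observations.* Let $m=\lceil\sqrt n\rceil$, $N_0=\lfloor n/(2Jm)\rfloor$ and $n_0=n-2JmN_0$. A block of type $(j,\pm)$ consists of $m$ independent points with density $f_0(1\pm u_j/V)$. A block of type $0$ consists of $n_0$ independent points with density $f_0$.

For $z\in\mathcal Z=\{-N_0,\dots,N_0\}^J$, the *composition $z$* consists of one block of type $0$ and of $N_0\pm z_j$ blocks of each type $(j,\pm)$. It has $n$ points, and their average density is
$$
s_z=f_0\Big(1+\lambda\sum_jz_ju_j\Big),\qquad\text{where }\lambda=\frac{2m}{nV}.
$$

*Step 2: a fixed sequence of answers.* For each type we maintain a set of *admissible* blocks, which initially contains all blocks. When a test $g$ is asked, the sum of $qg$ over a block takes at most $Q=2qn+1$ values. For each type, we keep the admissible blocks on which this sum takes its most likely value. We denote these values by $a_0$ and $a_j^\pm$, and we answer
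$$
\frac1{qn}\Big(a_0+N_0\sum_j(a_j^++a_j^-)\Big).
$$
After $k$ tests the procedure returns a density $\bar s$, and a block of any type is still admissible with probability at least $Q^{-k}$.

Let $\mathsf L$ be the $k\times J$ integer matrix with one row $(a_j^+-a_j^-)_j$ per test. Its entries are bounded by $Q$. If $z\in\mathcal Z$ and $\mathsf Lz=0$, any sample made of admissible blocks in the composition $z$ produces exactly these answers.

Such samples are not too unlikely when $s=s_z$. Generate each observation by first drawing its type. The numbers of observations of the $2J+1$ types equal their expectations with probability at least $(n+1)^{-2J-1}$, since this is the most likely outcome. Given the types, we group the observations into blocks in their order of appearance. These blocks are independent, and there are at most $\sqrt n+1$ of them. Hence

$$
\mathbb P_{s_z}[\hat s=\bar s]\ge(n+1)^{-2J-1}Q^{-k(\sqrt n+1)}\ge e^{-C\sqrt n\log^2n}\qquad\text{if }z\in\mathcal Z,\ \mathsf Lz=0. \tag{20}
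$$

*Step 3: a kernel vector close to an axis.* We use the pigeonhole argument of Siegel's lemma. Integer kernels play a similar role in lower bounds for deterministic sketches [5].

Let $R=\lfloor n^{1/4}\rfloor$. Let $\mathcal W$ be the real span of the integer vectors of $\ker\mathsf L$ with entries in $[-R,R]$, and let $d$ be its codimension. There is a set $I$ of $d$ coordinates such that $\mathcal W\cap\mathbb R^I=\{0\}$. The map $\mathsf L$ is then injective on $\{0,\dots,R\}^I$, so that
$$
(R+1)^d\le(2JRQ+1)^k.
$$
For $n$ large, this gives $d\le4(b+2)k\le\epsilon^2J$.

The squared distances from the basis vectors $e_1,\dots,e_J$ to $\mathcal W$ add up to $d$. Some $e_j$ is therefore within $\epsilon$ of $\mathcal W$. Expand the projection of $(\varrho_j/\lambda)e_j$ on $\mathcal W$ in a basis made of the short integer vectors above, and round the coefficients. Since $\lambda R=O(n^{-1/4})$, we obtain $z\in\mathbb Z^J\cap\ker\mathsf L$ with
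$$
|\lambda z-\varrho_je_j|\le\epsilon\varrho_j+\lambda J^{3/2}R\le2\epsilon\varrho_j.
$$
In particular $|z|\le2\varrho_j/\lambda\le n/(4Jm)\le N_0$, so $z\in\mathcal Z$.

*Step 4: conclusion.* As $|f_j/f_0-1|\le1/4$, we have $h(f_0,f_j)\ge\varrho_j/4$. By Lemma 4.3, we also have
$$
h(s_z,f_j)\le\big\|(s_z-f_j)/f_0\big\|_{f_0}\le2\Gamma\epsilon\varrho_j=\sqrt\gamma\,\varrho_j/20.
$$
The densities $s_0=f_0$ and $s_z$ are thus at distance at least $\varrho_j/5$. One of them, say $s$, satisfies
$$
h(s,\bar s)\ge\varrho_j/10\qquad\text{and}\qquad h^2(s,\mathscr F)\le\gamma\varrho_j^2/400.
$$

Take $\xi=n^{-1/3}$. Since $\varrho_j^2\ge n^{-1/4}$, the event in (1) contains $\{\hat s=\bar s\}$ for $n$ large. By (20),
$$
\sum_{z\in\mathcal Z}\mathbb P_{s_z}\Big[\gamma h^2(s_z,\hat s)\ge h^2(s_z,\mathscr F)+\frac1n+\xi\Big]\ge e^{-C\sqrt n\log^2n}.
$$
The family $(s_z)_{z\in\mathcal Z}$ does not depend on the procedure. By averaging over the random seed, the inequality therefore extends to randomized procedures. But (1) would bound this sum by $(n+1)^Je^{-n^{2/3}}$, which is smaller when $n$ is large. $\square$
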